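\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Runaway particles and condensation in TT-BRWP]{Runaway particles and condensation in the TT-BRWP sampler for a class of log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The TT-BRWP sampler of Han, Osher and Li uses a covariance-corrected density estimate, which removes its bias on Gaussian targets in the limit of infinitely many particles. We show that on other targets the correction can create an error that grows with the number $M$ of particles, even when all integrals are exact. Consider a one-dimensional potential $\alpha x^2/2+U(x)$, where $U$ is analytic and Lipschitz, has a minimum, and satisfies $0<U''\le1$ and $xU''(x)\to0$. Fix a step size $h$ and a proximal time $T$ with $h\le T\le1/4$, and start from independent Gaussian samples or exact samples of the target. The following holds with probability tending to one as $M\to\infty$. If $\alpha=0$, all but at most two particles merge as the iteration proceeds, while the sample variance becomes and remains of order $M$. If $\alpha>0$ is small, all but $2+O(Me^{-c/\alpha})$ particles merge, and the sample variance settles at $(2-\sqrt2)/\alpha+O(1)$, although the target variance is $O(1)$. In every dimension and for small $T$, we also construct strongly log-concave targets, arbitrarily close to a Gaussian and with any condition number above $1+1/\sqrt2$, on which the sample covariance makes an error of fixed size within $O(\log M)$ steps.
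\end{abstract}
\maketitle

\section{Introduction}

Drawing samples from a density known up to a constant is a basic task in Bayesian inference and scientific computing. Langevin-type methods do this by adding Gaussian noise to a gradient descent. Noise-free methods replace the noise by the score, that is, the gradient of the log-density of the particles. Their accuracy depends on how the score is estimated.

The backward regularized Wasserstein proximal (BRWP) scheme \cite{TOL} takes its score from the kernel formula of \cite{LLO}. It is biased even for Gaussian targets. In \cite{HOL}, Han, Osher and Li introduced TT-BRWP, which evaluates the kernel formula by tensor trains and applies it to a corrected density estimate. The particles are shrunk toward their mean by the factor $a=1/\sqrt2$ and then smoothed, with a bandwidth computed from their covariance. This is a variant of the shrinkage kernel of Liu and West \cite{LW}. For a Gaussian target, a suitable Gaussian start and infinitely many particles, \cite[Theorem 4.3]{HOL} gives linear convergence with no bias, and the extension to non-Gaussian targets is posed there as an open direction. The later analysis \cite{HOL2} treats strongly log-concave targets, but it concerns the uncorrected density iteration and assumes regularity of the iterates. Preconditioned and accelerated versions of BRWP appear in \cite{TOL2,TOL3}. We know of no earlier analysis of the corrected scheme for non-Gaussian targets or for finitely many particles.

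In this work we identify an obstruction to such an extension. Let $\mu$ and $\Sigma$ be the sample mean and variance. Because of the shrinkage, an isolated particle at $x$ does not sit at the center of its own kernel, and so it pushes itself outward with velocity about $(x-\mu)/((1+a)\Sigma)$. If the restoring force is $\alpha x+O(1)$, a distant particle keeps escaping until it has inflated $\Sigma$ to $1/((1+a)\alpha)$. The bandwidth is then so large that the other particles no longer keep each other apart.

We turn this picture into three results, all for exact evaluation of the kernel formula. Firstly, in every dimension and for small proximal time, the sample covariance makes an error of fixed size on some targets that are arbitrarily close to a Gaussian and have any given condition number above $1+1/\sqrt2$ (Corollary \ref{cor}). Secondly, and this is the main result, we describe the long-time behavior from random initial data for the one-dimensional potentials in the abstract (Theorem \ref{main}). For small $\alpha$ and large $M$, the variance becomes of exact order $\min\{M,1/\alpha\}$. At most two particles carry all but a bounded part of it, and almost all the others merge. This holds for every shrinkage factor $a\in(0,1)$ and all parameters $0<h\le T\le1/4$. Thirdly, for these potentials with $\alpha=0$, no adaptive choice of the shrinkage keeps the variance bounded uniformly in $M$, if it respects the variance identity behind Gaussian unbiasedness (Remark \ref{rem}).

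Related effects are known for other methods. Ensembles that split into a cluster and an outlier have been observed in square root Kalman filters, where \cite{AIBK} finds the effect to be transient. Collapse under an overly wide kernel is observed numerically in \cite{MIED}. Stein variational gradient descent underestimates the variance when there are too few particles for the dimension \cite{Ba}. The limiting case $a=T=0$ of our scheme appears, in continuous time and for quadratic potentials, in \cite[Example 2.2]{RW}. Our proof is guided by an analogy with Ostwald ripening: distant particles roughly obey $\dot r=-1+r/\Lambda(t)$, the coarsening model of Carr and Penrose \cite{CP}. We use no result from that theory.

Section \ref{sec2} states the algorithm and computes its velocity field. Section \ref{sec3} collects one-step estimates. Section \ref{sec4} proves the theorems, and Section \ref{sec5} gives examples, including Bayesian logistic regression.

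\section{Problem Statement and the Corrected Sampling Algorithm}\label{sec2}

The target $\Pi^*$ has density proportional to $e^{-V}$ on $\R^d$. We take the inverse temperature to be one, which amounts to rescaling $x$. Given particles $x_1,\dots,x_M$, put $\mu=\frac1M\sum_jx_j$ and $\Sigma=\frac1M\sum_j(x_j-\mu)(x_j-\mu)^{\mathsf T}$. For $a\in(0,1)$, the corrected density estimate is
\begin{equation}\label{kde}
\rho_0=\frac1M\sum_{j=1}^M\cN(\tilde x_j,H),\qquad \tilde x_j=\mu+a(x_j-\mu),\qquad H=\big((1-a^2)\Sigma-T^2\Sigma^{-1}\big)_+ .
\end{equation}
The regularized Wasserstein proximal operator maps it to
\begin{equation}\label{kernel}
\rho_T(x)=\int_{\R^d}\frac{\exp\big(-\frac12V(x)-\frac1{4T}|x-y|^2\big)}{\int_{\R^d}\exp\big(-\frac12V(z)-\frac1{4T}|z-y|^2\big)\,dz}\,\rho_0(dy),
\end{equation}
and the particles move by
\begin{equation}\label{update}
x_j^+=x_j+hv(x_j),\qquad v=-\nabla V-\nabla\log\rho_T .
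\end{equation}
A superscript $+$ always refers to the next step, and a subscript $k$ to the $k$-th step.

For $a=1/\sqrt2$ this is TT-BRWP as defined by equations (13), (14), (21) and (24) of \cite{HOL}, with no quadrature, truncation or tensor train error. The positive part in \eqref{kde} acts on eigenvalues, and $H$ vanishes on the null space of $\Sigma$. This convention matters only when the bandwidth of \cite{HOL} is not a covariance matrix.

Throughout the paper,
\begin{equation}\label{V}
V(x)=\frac\alpha2|x|^2+U(x),\qquad \alpha\ge0,\quad U\in C^1,\quad |\nabla U|\le L.
\end{equation}
One may read $\alpha$ as the precision of a Gaussian prior and $U$ as a negative log-likelihood. Define
\[
K=\frac1{1+\alpha T},\qquad \kappa=1-aK\ge1-a,\qquad \tau=2TK\,I+K^2H,\qquad \gamma=2TK\tau^{-1}\preceq I,
\]
and set $z_j(x)=x-K\tilde x_j$ and $w_j(x)=x-\gamma z_j(x)$. Then
\begin{equation}\label{self}
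z_i(x_i)=\kappa x_i-K(1-a)\mu=\kappa(x_i-\mu)+(1-K)\mu,\qquad z_j(x)-z_i(x)=aK(x_i-x_j).
\end{equation}
With $\xi$ a standard Gaussian vector, let
\[
U_1(w)=-2\log\E\, e^{-U(w+\sqrt{2TK}\,\xi)/2},\qquad U_2(w)=2\log\E\, e^{U_1(w+\sqrt{2TK(I-\gamma)}\,\xi)/2}.
\]
Both functions are $L$-Lipschitz.

\begin{lemma}\label{velocity}
Let $p_j(x)$ be the probability vector proportional to $\exp\big(-\frac12z_j^{\mathsf T}\tau^{-1}z_j+\frac12U_2(w_j)\big)$. Then
\begin{equation}\label{v}
v(x)=-\alpha x+\tau^{-1}\sum_jp_jz_j+b(x),\qquad b(x)=-\frac12\nabla U(x)-\frac12(I-\gamma)\sum_jp_j\nabla U_2(w_j),
\end{equation}
and $|b|\le L$. This holds for any $a\in[0,1]$ and any $H\succeq0$.
\end{lemma}

\begin{proof}
After completing the square, the kernel in \eqref{kernel} is the density of $\cN(Ky,2TKI)$ at $x$, multiplied by $e^{-U(x)/2+U_1(Ky)/2}$. Suppose that $y\sim\cN(\tilde x_j,H)$ and $x\mid y\sim\cN(Ky,2TKI)$. Then $x\sim\cN(K\tilde x_j,\tau)$ and $Ky\mid x\sim\cN(w_j,2TK(I-\gamma))$. Hence
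\[
\rho_T(x)\propto e^{-U(x)/2}\sum_j\exp\Big(-\frac12z_j^{\mathsf T}\tau^{-1}z_j+\frac12U_2(w_j)\Big),
\]
and \eqref{v} follows by differentiation.
\end{proof}

\section{One-Step Estimates for the Kernel Formula}\label{sec3}

In this section $d=1$, $M\ge3$, $0\le\alpha\le1$, and in addition to \eqref{V} we assume
\begin{equation}\label{A}\tag{A}
\begin{gathered}
U\text{ is real analytic and attains its minimum},\\
0<U''\le1,\qquad \lim_{|x|\to\infty}xU''(x)=0,\qquad 0<h\le T\le\tfrac14 .
\end{gathered}
\end{equation}
The letters $c,C,\alpha_0$ denote positive constants that may depend on $U,a,h,T$, but never on $\alpha$, $M$ or the particles. We decrease $\alpha_0$ finitely many times. The definitions give
\begin{equation}\label{tau}
\tau=K^2(1-a^2)\Sigma+O(1),\qquad c(1+\Sigma)\le\tau\le C(1+\Sigma),\qquad \frac h\tau\le\frac58,\qquad \gamma\le\frac1{2\tau}.
\end{equation}
The growth factor of an isolated particle is
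\[
g=1+h\Big(\frac\kappa\tau-\alpha\Big)\in\Big[\frac34,2\Big].
\]

If $x_m$ is the largest particle, then $z_j(x_m)\ge z_m(x_m)$ for all $j$. So \eqref{self} and \eqref{v} give
\begin{equation}\label{top}
x_m^+\ge gx_m-hK(1-a)\mu/\tau-hL.
\end{equation}
The smallest particle satisfies the reverse inequality with $+hL$. Subtracting, the diameter $\Delta=\max_jx_j-\min_jx_j$ satisfies the first of the two bounds
\begin{equation}\label{diam}
\Delta^+\ge g\Delta-2hL,\qquad \Sigma\ge\frac{\Delta^2}{2M}.
\end{equation}
The second is the contribution of the two extreme particles to $\Sigma$. The aim of this section is an upper bound for every particle with the same factor $g$.

\begin{lemma}\label{U2}
We have $0\le U_2''\le2$. As $w\to\pm\infty$, $U_2'(w)\to U'(\pm\infty)$ and $wU_2''(w)\to0$, uniformly in $\alpha$ and $\gamma$.
\end{lemma}

\begin{proof}
Both $U_1$ and $U_2$ have the form $\tilde f(w)=\pm2\log\E e^{\pm f(w+\sigma\xi)/2}$ with $\sigma^2\le1/2$. Under the corresponding tilted law of $\xi$, we have $\tilde f'=\E f'$ and $\tilde f''=\E f''\pm\frac12\Var f'$. The tilted density is at most $Ce^{L|\xi|}$ times the Gaussian one. Splitting the integrals at $|\xi|=|w|/2$ shows that both limits pass from $f$ to $\tilde f$.

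Convolution preserves log-concavity, so $0\le U_1''\le1$, and hence $U_2''\ge0$. For $U_2$ with $\sigma>0$, the tilted law of $\sigma\xi$ is $\frac32$-strongly log-concave. The Brascamp--Lieb inequality \cite{BL} then gives $\Var U_1'\le\frac23\E(U_1'')^2\le\frac23$.
\end{proof}

Differentiating \eqref{v} yields
\begin{equation}\label{dv}
v'(x)=\frac1\tau-\alpha-\frac12U''(x)-\frac{(1-\gamma)^2}2\sum_jp_jU_2''(w_j)-\mathcal V(x),\qquad 0\le\mathcal V(x)\le\frac4{\tau^2}\Var_p(z_j).
\end{equation}
Here $\mathcal V$ is the $p$-variance of $z_j/\tau-\frac{1-\gamma}2U_2'(x-\gamma z_j)$, which is a $(2/\tau)$-Lipschitz function of $z_j$.

By Lemma \ref{U2} we can fix $\ell>0$ and $R\ge\max\{1,L\}$ such that $\sgn(x)U'(x)\ge8\ell$ and $\sgn(x)U_2'(x)\ge0$ for $|x|\ge R/2$. Write $\zeta(x)=(\sum_jp_jz_j^2)^{1/2}$. The last part of the next lemma adapts a standard bound on the score of a Gaussian mixture; see, for instance, \cite{JZ}.

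\begin{lemma}\label{basic}
For every $x$,
\begin{equation}\label{inward}
|x+hv(x)|\le(1-\alpha h)|x|+h\begin{cases}(1+R/|x|)\,\zeta(x)/\tau-4\ell,&|x|\ge R,\\ \zeta(x)/\tau+L,&|x|<R.\end{cases}
\end{equation}
If $|z_j(x)|\le z$ for at least $qM$ indices, where $q>0$, then
\begin{equation}\label{entropy}
\zeta(x)\le L+\sqrt{(z+L)^2+2\tau\log(1/q)}.
\end{equation}
\end{lemma}

\begin{proof}
The case $|x|<R$ is immediate from \eqref{v}. Let $x\ge R$. If $w_j<R/2$, then $\gamma|z_j|>x/2$, so such indices have $p$-mass at most $2\gamma\zeta/x\le\zeta/(\tau x)$. Thus $b(x)\le-4\ell+L\zeta/(\tau x)$. Also $(1-\alpha h)x+hb(x)\ge0$, and \eqref{inward} follows. The case $x\le-R$ is symmetric.

Next, we can write
\begin{equation}\label{f}
p_j\propto e^{-f(z_j)/(2\tau)},\qquad f(u)=u^2-\tau\big(U_2(x-\gamma u)-U_2(x)\big),
\end{equation}
where $f(u)-u^2$ is $L$-Lipschitz and vanishes at zero. The entropy of $p$ is at most $\log M$, so
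\[
\zeta^2-2L\zeta\le\sum_jp_jf(z_j)\le-2\tau\log\Big(\frac1M\sum_je^{-f(z_j)/(2\tau)}\Big)\le z^2+2Lz+2\tau\log\frac1q .
\]
Adding $L^2$ to both sides proves \eqref{entropy}.
\end{proof}

Let $q_i\ge1/M$ be the fraction of the particles lying in the same cell $[n,n+1)$, $n\in\mathbb Z$, as $x_i$. In the next lemma, a common shift $B$ absorbs the effect of the moving mean.

\begin{lemma}\label{radius}
There are constants $A,C_1\ge1$ and a function $B$ of the configuration with
\begin{equation}\label{B}
|\mu|\le B\le\frac AM\sum_j|x_j|+C
\end{equation}
such that, for $\alpha\le\alpha_0$, the numbers $r_i=|x_i|+B$ satisfy
\begin{equation}\label{r}
r_i^+\le gr_i+h(\Gamma_i-3\ell),\qquad \Gamma_i=C_1\frac{1+\log(1/q_i)}{1+|x_i|}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{self}, we may apply \eqref{entropy} at $x_i$ with $q=q_i$ and $z=\kappa|x_i|+|\mu|+1$. Since $\sqrt{s^2+u}\le s+u/(2s)$, we get
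\[
\zeta(x_i)\le\kappa|x_i|+|\mu|+C+\frac{\tau\log(1/q_i)}{\kappa(1+|x_i|)}.
\]
Inserting this in \eqref{inward} gives, for a large enough $C_1$ and all $i$,
\begin{equation}\label{abs}
|x_i^+|\le g|x_i|+h\big(C_1(1+|\mu|)/\tau+\Gamma_i-4\ell\big).
\end{equation}

Let $E=\frac1M\sum_i\max\{|x_i|,2R\}$, so that $E\ge\max\{1,|\mu|\}$. By \eqref{inward},
\[
E^+\le(1-\alpha h)E+2\alpha hR+\frac{2h}{\tau M}\sum_i\zeta(x_i).
\]
The second expression in \eqref{self}, together with \eqref{entropy}, gives
\[
\zeta(x_i)\le|x_i-\mu|+\alpha|\mu|+C+\sqrt{2\tau\log(1/q_i)}.
\]
The average of $\log(1/q_i)$ is the entropy of the cell index $n$. Comparison with the law proportional to $(1+|n-\lfloor\mu\rfloor|)^{-2}$ bounds it by $C+2\log(2+\sqrt\Sigma)$. So the average of $\zeta(x_i)$ is at most $\alpha E+C\sqrt{\tau\log(2+\tau)}$. Consequently, for each $\eta>0$ there is $C_\eta$ with
\[
E^+\le(1-\alpha h)E+h\big(2\alpha R+\eta+(2\alpha E+C_\eta)/\tau\big).
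\]
Choose $A=4C_1/(1-a)$, $\eta=\ell/(2A)$, $E_*=C_\eta/(1-a)$ and $B=A(E+E_*)$. Then \eqref{B} holds, and for small $\alpha_0$,
\[
B^+-gB\le hA\Big(\alpha(2R+E_*)+\eta-\frac{(\kappa-2\alpha)E}\tau\Big)\le h\Big(\ell-\frac{C_1(1+|\mu|)}\tau\Big).
\]
Adding \eqref{abs} proves \eqref{r}.
\end{proof}

The update need not preserve the order of the particles, so we also have to exclude collisions.

\begin{lemma}\label{distinct}
If the initial configuration has a density on $\R^M$, then almost surely the particles are distinct at every step.
\end{lemma}

\begin{proof}
Let $F:\R^M\to\R^M$ be the update. It is real analytic on each of the connected open sets $\Omega_\pm=\{\pm((1-a^2)\Sigma^2-T^2)>0\}$, whose union has full measure. It suffices to show that $\det DF$ does not vanish identically on either set. Indeed, $F$ is then a local diffeomorphism almost everywhere, so every iterate has a density.

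On $\Omega_-$ we have $\gamma=1$. Where all particles coincide, the $z_j$ are equal and $p_j=1/M$. There \eqref{v} gives
\[
dx_i^+=\big(1-\alpha h-hU''/2+h/\tau\big)dx_i-(hK/\tau)\,d\mu .
\]
All eigenvalues of this linear map are at least $1-\alpha h-h/2>0$.

The set $\Omega_+$ contains arbitrarily large cubes on which all $|z_j(x_i)|\le\tau$: center them at configurations with $\mu=0$ and very large $\Sigma$. On these cubes $\|F(x)-(1-\alpha h)x\|_\infty\le h(L+1)$. By Brouwer's fixed point theorem, $F(\Omega_+)$ has interior points. By Sard's theorem, $\det DF\not\equiv0$ on $\Omega_+$.
\end{proof}

\section{Instability and Condensation of the Particles}\label{sec4}

\subsection{Analysis of TT-BRWP for Nearly Gaussian Targets in Any Dimension}

Here we assume only \eqref{V}, $M\ge2$ and $h,T>0$. We write $\tau(\Sigma)$ to display the dependence of $\tau$ on the covariance, and $\|\cdot\|$ for the operator norm.

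\begin{theorem}\label{alld}
Let $\bar\Sigma\succ0$ satisfy $\alpha\|\tau(\bar\Sigma)\|<\kappa$. There are $\varepsilon>0$, depending only on $d,a,\alpha,T,\bar\Sigma$, and $C$, depending also on $h$ and $L$, with the following property. If the initial particles have diameter at least $C$, then $\|\Sigma_k-\bar\Sigma\|>\varepsilon$ for some $k\le C\log M$.
\end{theorem}

\begin{proof}
Put $\lambda=\kappa/\|\tau(\bar\Sigma)\|-\alpha>0$. Choose $\varepsilon\le1$ such that $\|\Sigma-\bar\Sigma\|\le\varepsilon$ implies $\|\tau(\Sigma)^{-1}-\tau(\bar\Sigma)^{-1}\|\le\lambda/(4\sqrt d)$. Fix an orthonormal eigenbasis of $\bar\Sigma$. Let $\Delta$ be the largest width of the configuration along a basis vector, say $\Delta=u\cdot(x_i-x_j)$. For some $y,y'$ in the convex hull of the particles,
\[
\sum_lp_l(x_i)z_l(x_i)-\sum_lp_l(x_j)z_l(x_j)=x_i-x_j-aK(y-y').
\]
This vector has norm at most $2\sqrt d\,\Delta$ and $u$-component at least $\kappa\Delta$. As long as $\|\Sigma-\bar\Sigma\|\le\varepsilon$ and $\Delta\ge8L/\lambda$, Lemma \ref{velocity} therefore gives
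\[
\Delta^+\ge(1+h\lambda/2)\Delta-2hL\ge(1+h\lambda/4)\Delta .
\]
At the same time $\Delta^2\le2M(\|\bar\Sigma\|+1)$, so this can last for at most $C\log M$ steps.
\end{proof}

\begin{corollary}\label{cor}
Let $a=1/\sqrt2$, $0<\alpha<2-\sqrt2$ and $h>0$, and let $T>0$ be small enough in terms of $\alpha$. Consider
\[
V(x)=\frac12|x|^2-\frac{1-\alpha}2(|x|-\varrho)_+^2 ,
\]
which is $\alpha$-strongly convex, has a $1$-Lipschitz gradient, and equals the standard Gaussian potential for $|x|\le\varrho$. Start from independent standard Gaussian particles. There is $\varepsilon>0$, independent of $\varrho$, such that for every large $\varrho$,
\[
\mathbb P\Big(\max_{k\le C_\varrho\log M}\|\Sigma_k-\operatorname{Cov}\Pi^*\|>\varepsilon\Big)\to1\qquad(M\to\infty).
\]
\end{corollary}

\begin{proof}
The potential satisfies \eqref{V} with $L=\varrho$. As $T\to0$, we have $\kappa/\|\tau(I)\|\to1/(1+a)=2-\sqrt2$, so Theorem \ref{alld} applies with $\bar\Sigma=I$. The initial diameter tends to infinity in probability, and $\operatorname{Cov}\Pi^*\to I$ as $\varrho\to\infty$.
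\end{proof}

\subsection{Analysis of the Long-Time Behavior in One Dimension}

We return to the setting of Section \ref{sec3}. Theorem \ref{alld} does not say whether the algorithm recovers. Once the variance is large the outliers slow down, and they might fall back. To exclude this, we show that most particles live on a scale $D$ much smaller than the diameter. Whenever $D$ approaches $1$, the variance is then small enough for the diameter to grow again.

For an index set $\cB$ and a number $Z>0$, put
\[
D=\frac\Delta Z,\qquad t=\frac h{gD},\qquad \delta=1-\frac{|\cB|}M,\qquad \Phi=\frac1M\sum_{i\in\cB}e^{\epsilon r_i/D},
\]
where $\epsilon>0$ is a small constant. Given $Z^+$, define $D^+$ and $\Phi^+$ in the same way at the next step, with the same $\cB$. Fix $C_2=2+6L$ and $\theta=\ell/(2C_2)$, so that $\theta\le1$ and $\theta L\le\ell$.

\begin{lemma}\label{frame}
For every sufficiently small $\epsilon$, and then every sufficiently large $\Phi_*$, there are $c_0,c_1,\alpha_0\in(0,1)$ and $\bar Z$ such that the following holds for $\alpha\le\alpha_0$. Suppose that
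\[
\bar Z\le Z\le\Delta,\qquad Z\le Z^+\le Z(1+h/\Delta),\qquad \delta Z(1+\alpha Z)\le c_0,\qquad r_i\le\theta\Delta\ \text{ for }i\in\cB .
\]
\begin{enumerate}
\item[(a)] Then $r_i\le2\Delta$ for all $i$, and $\Phi^+\le(1-c_1t)\Phi+c_1t\Phi_*$, where $t\le1/3$.
\item[(b)] If also $\Phi\le2\Phi_*$, then $B\le CD$, $\Sigma\le CD^2+4\delta\Delta^2$, and $Z^+\le\Delta^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\bar Z\ge C_2$. We have $D\ge1$, $t\le1/3$, $\delta Z\le1$ and $\delta\le1/2$. Comparing with any $j\in\cB$ gives $r_i\le r_j+\Delta\le2\Delta$. By \eqref{diam},
\begin{equation}\label{D}
D^+\ge\frac{gD}{1+C_2h/\Delta}.
\end{equation}
Let $y_i=r_i/D$. For $i\in\cB$ we have $C_2hy_i/\Delta\le C_2\theta gt\le\ell t$. So \eqref{r} and \eqref{D} give
\[
y_i^+\le(1+C_2h/\Delta)\big(y_i+t(\Gamma_i-3\ell)\big)\le y_i+2t(\Gamma_i-\ell).
\]
By convexity,
\[
e^{\epsilon y_i^+}\le(1-t)e^{\epsilon y_i}+te^{\epsilon y_i+2\epsilon(\Gamma_i-\ell)}.
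\]
If $\Gamma_i\le\ell/2$, the last term is at most $te^{-\epsilon\ell}e^{\epsilon y_i}$. If $\Gamma_i>\ell/2$, then $|x_i|+2\Gamma_i\le C(1+\log(1/q_i))$. Since $y_i\le|x_i|+B/D$, the last term is then at most $te^{\epsilon B/D}(e/q_i)^{1/2}$ for small $\epsilon$. A cell $[n,n+1)$ containing such a particle has mass $q\le Ce^{-c|n|}$, and it contributes at most $te^{\epsilon B/D}(eq)^{1/2}$ to the average. Summing over the cells,
\begin{equation}\label{Phi}
\Phi^+\le\big(1-(1-e^{-\epsilon\ell})t\big)\Phi+Cte^{\epsilon B/D}.
\end{equation}

Let $\bar r$ be the mean of $r_i$ over $\cB$. By \eqref{B}, $B\le A(\bar r-B)+2A\delta\Delta+C$, and so $B/D\le\frac A{A+1}\bar r/D+C$. Jensen's inequality gives $e^{\epsilon\bar r/D}\le2\Phi$. Hence $e^{\epsilon B/D}\le C\Phi^{A/(A+1)}$. Young's inequality in \eqref{Phi} now proves (a) with $c_1=(1-e^{-\epsilon\ell})/2$.

(b) The bound on $B$ follows from $e^{\epsilon B/D}\le2\Phi$, and the bound on $\Sigma$ from $\Sigma\le\frac1M\sum_ir_i^2$. If $D\ge2$, then \eqref{D} gives $D^+\ge1$, as required. If $D<2$, then $\tau\le C(1+\delta Z^2)$. Moreover,
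\[
(1+\delta Z^2)(\alpha+1/Z)\le\alpha_0+1/\bar Z+c_0 .
\]
Making the right side small ensures $\kappa/\tau-\alpha\ge(2L+1)/Z$. Then \eqref{diam} gives $\Delta^+\ge\Delta+h\ge Z^+$.
\end{proof}

\begin{theorem}\label{main}
Let $d=1$ and $a\in(0,1)$, and assume \eqref{V} and \eqref{A}. Draw the initial particles independently from $\Pi_0$, which is either a fixed nondegenerate Gaussian or $\Pi^*$ itself. There are $\alpha_0,c,C>0$, depending only on $U,a,h,T$ and that Gaussian, with the following property. Let $0\le\alpha\le\alpha_0$ and $S=\min\{M,1/\alpha\}$, where $1/0=\infty$. With probability tending to one as $M\to\infty$, uniformly in $\alpha$, all of the following hold.
\begin{enumerate}
\item[(i)] For all sufficiently large $k$, we have $cS\le\Sigma_k\le CS$. If $\alpha>0$ and $M\ge\alpha^{-3}$, then also
\[
\Big|\Sigma_k-\frac1{(1+a)\alpha}\Big|\le C .
\]
\item[(ii)] There is a set $\cA$ of at most two indices such that $\frac1M\sum_{i\notin\cA}x_{k,i}^2\le C$ for all sufficiently large $k$.
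\item[(iii)] There is a set $\mathcal C$ of at least $M-2-CMe^{-cS}$ indices with $\lim_{k\to\infty}\max_{i,j\in\mathcal C}|x_{k,i}-x_{k,j}|=0$.
\item[(iv)] For every $n\ge1$,
\[
\frac1n\sum_{k<n}\frac1{1+\Sigma_k}\le C\Big(\alpha+\frac{\log M}n+(\log M)^{-1/3}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Uniformly in $\alpha\le1$, the density of $\Pi_0$ lies between $ce^{-Cx^2}$ and $Ce^{-c|x|}$. So for small $\epsilon$, with probability tending to one,
\[
\Delta_0\ge Z_0:=(\log M)^{1/3},\qquad \frac1M\sum_ie^{\epsilon|x_{0,i}|}\le C.
\]
We work on this event, intersected with that of Lemma \ref{distinct}. The rest of the proof is deterministic. We have $\Delta_0\le C\log M$ and $B_0\le C$, and we choose $\Phi_*$ in Lemma \ref{frame} so large that $\frac1M\sum_ie^{\epsilon r_{0,i}}\le\Phi_*$ on the event. Below, $M$ is large, and $o(\cdot)$ refers to $M\to\infty$, uniformly in $k$ and $\alpha$.

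\smallskip\noindent\emph{Step 1: the diameter stays large.} Set $Z^*=(\log M)^3$ and
\begin{equation}\label{Z}
Z_{k+1}=\min\{Z^*,\,Z_k(1+h/\Delta_k)\}.
\end{equation}
Let $\cB_k$ consist of the indices with $r_{l,i}\le\theta\Delta_l$ for all $l\le k$. We claim that for all $k$,
\begin{equation}\label{inv}
Z_k\le\Delta_k,\qquad \Phi_k\le\Phi_*,\qquad \delta_k\le(Z^*)^{-2}.
\end{equation}
For $\alpha_0\le c_0/2$, these bounds imply all hypotheses of Lemma \ref{frame}. Suppose that they hold before time $k$. The lemma, or the initial conditions when $k=0$, gives the first two at time $k$.

For the third, note that an index discarded at time $l$ removes a term of size at least $e^{\epsilon\theta Z_l}/M$ from a sum bounded by $\Phi_*$. If $Z_k=Z^*$, this is impossible at time $k$, so $\delta_k=\delta_{k-1}$. If $Z_k<Z^*$, then $t_l\le2(Z_{l+1}-Z_l)$ for $l<k$. By Lemma \ref{frame}(a), the sum gains at most $t_l\Phi_*$ in step $l$. Adding up the discarded terms gives
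\[
\delta_ke^{\epsilon\theta Z_0}\le\Phi_*\Big(1+\sum_{l<k}t_l\Big)\le\Phi_*(1+2Z^*).
\]
This proves \eqref{inv} for large $M$. By Lemma \ref{frame}, at every step
\begin{equation}\label{scales}
r_i\le2\Delta,\qquad |\mu|\le B\le C\Delta/Z,\qquad \tau\le C\Delta^2/Z^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: an upper bound on the diameter.} Since $q_i\ge1/M$, we have $\Gamma_i\le\ell$ whenever $|x_i|\ge C\log M$. So \eqref{r} implies
\begin{equation}\label{rmax}
r_i^+\le\max\{gr_i-2h\ell,\ C(B+\log M)\}.
\end{equation}
Let $W=\max_ir_i\in[\Delta/2,2\Delta]$. By \eqref{tau} and \eqref{diam}, $(g-1)W\le h(CM/W-\alpha W)$. If $W$ exceeds a large multiple of $\sqrt{MS}$, this is at most $2h\ell$. In that case also $B+\log M=o(W)$, so $W^+\le W$. In all cases $W^+\le C(W+\log M)$. Hence
\begin{equation}\label{upper}
\Delta_k\le C\sqrt{MS}\le CM\qquad\text{for all }k.
\end{equation}

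By \eqref{diam} and \eqref{inv}, $\Delta_{k+1}\ge(1-C/Z_0)g_k\Delta_k$. Also $\log g_k\ge c/(1+\Sigma_k)-C\alpha$. Taking logarithms, summing over $k<n$ and using \eqref{upper} proves (iv).

\smallskip\noindent\emph{Step 3: at most two outliers survive.} By \eqref{Z} and \eqref{upper}, $Z_k=Z^*$ for all large $k$. From then on,
\begin{equation}\label{late}
\Delta\ge(\log M)^3,\qquad B+\log M=o(\Delta),\qquad \tau\le C\Delta^2/(\log M)^6 .
\end{equation}
Since $\theta L\le\ell$, the bounds \eqref{diam} and \eqref{rmax} show that $r_i\le\theta\Delta$ implies $r_i^+\le\theta\Delta^+$. So the set $\{i:r_{k,i}>\theta\Delta_k\}$ decreases, and eventually equals a fixed set $\cA$. We consider only such times.

For $i\in\cA$ we have $|x_i|\ge\theta\Delta/2$. By \eqref{entropy} with $q=1/M$, $\zeta(x_i)\le\kappa|x_i|+o(\Delta)$. So \eqref{v} and \eqref{tau} give $|x_i^+-x_i|\le\frac78|x_i|+o(\Delta)$, and $x_i$ keeps its sign.

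Suppose that two members of $\cA$ have positive positions. The index $m$ of the largest particle then lies in $\cA$. We claim that for any other $i\in\cA$ with $x_i>0$,
\begin{equation}\label{gap}
v(x_m)-v(x_i)\ge\big(\kappa/\tau-\alpha-o(1/\Delta)\big)(x_m-x_i).
\end{equation}

Put $\eta=(1-a)\theta/5$ and let $l\in\{i,m\}$. By \eqref{self} and \eqref{late}, $z_l(x_l)\ge2\eta\Delta$ and $K\tilde x_l\ge c\Delta$. Consider any $x$ with $z_l(x)\ge\eta\Delta$. If $z_j\ge z_l$, then \eqref{f} gives
\[
p_j\le p_j/p_l\le\exp\big(-c\Delta(z_j-z_l)/\tau\big).
\]
Thus, for $u\ge0$, the indices with $z_j-z_l>u$ have $p$-mass at most $\min\{1,Me^{-c\Delta u/\tau}\}$. Integrating in $u$,
\begin{equation}\label{tail}
\sum_jp_j(z_j-z_l)_+^2\le C\Big(\frac{\tau\log M}\Delta\Big)^2 .
\end{equation}
Furthermore $w_j\ge K\tilde x_l-(z_j-z_l)_+$. So $w_j\ge c\Delta$ outside a set of $p$-mass $Me^{-c\Delta^2/\tau}$, which is $o(1/\Delta)$ by \eqref{upper} and \eqref{late}. Lemma \ref{U2} now gives
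\begin{equation}\label{flat}
U''(x)+\sum_jp_jU_2''(w_j)=o(1/\Delta),\qquad b(x)=-(1-\gamma/2)U'(+\infty)+o(1).
\end{equation}

If $x_m-x_i\le\eta\Delta$, these estimates apply with $l=m$ to every $x\in[x_i,x_m]$. Here all $z_j\ge z_m$, so \eqref{tail} gives $\mathcal V(x)\le C(\log M/\Delta)^2=o(1/\Delta)$. By \eqref{dv}, $v'\ge1/\tau-\alpha-o(1/\Delta)$ on the interval, and \eqref{gap} follows.

If $x_m-x_i>\eta\Delta$, apply them at $x=x_l$ for both values of $l$. By \eqref{flat}, $b(x_m)-b(x_i)=o(1)$. By \eqref{tail} and \eqref{self},
\[
\frac1\tau\sum_jp_j(x_i)z_j(x_i)\le\frac{z_i(x_i)}\tau+o(1),\qquad \sum_jp_j(x_m)z_j(x_m)\ge z_m(x_m)=z_i(x_i)+\kappa(x_m-x_i).
\]
This again gives \eqref{gap}.

The particles are distinct, so \eqref{gap} yields $x_m^+-x_i^+\ge(g-o(1/\Delta))(x_m-x_i)>0$. Since signs are preserved in $\cA$, the index $m$ remains that of the largest particle. On the other hand, \eqref{r} gives $r_m^+\le gr_m-2h\ell\le(g-h\ell/\Delta)r_m$. The ratio $(x_m-x_i)/r_m\in(0,1]$ is therefore multiplied by at least $1+c/M$ at every step, which is impossible. The same argument applies to negative positions. Hence $\cA$ contains at most the largest and the smallest particle.

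\smallskip\noindent\emph{Step 4: the order of the variance.} From now on let $\cB$ be the complement of $\cA$, so that $\delta\le2/M$. Apply Lemma \ref{frame}(a) with $Z=Z^+=Z^*$. Since $t\ge c/M$, eventually $\Phi\le2\Phi_*$. At that time, restart the recursion \eqref{Z} from $Z^*$ with the larger cap $c_0\sqrt{MS}/4$. Up to this cap, $\delta Z(1+\alpha Z)\le c_0/2+c_0^2/8\le c_0$. So Lemma \ref{frame} preserves both $\Phi\le2\Phi_*$ and $Z\le\Delta$. By \eqref{upper}, the new cap is reached in finitely many steps. From then on $\Delta\ge c\sqrt{MS}$ and $D\le C$, so
\begin{equation}\label{final}
\frac1M\sum_{i\notin\cA}e^{c|x_i|}\le C,\qquad |\mu|\le B\le C,\qquad cS\le\Sigma\le CS.
\end{equation}
The last bounds use \eqref{diam} and Lemma \ref{frame}(b). This proves (ii) and the first part of (i).

\smallskip\noindent\emph{Step 5: the leading constant.} Let $\alpha>0$ and $M\ge\alpha^{-3}$. Put $Q=\frac1M\sum_{i\in\cA}x_i^2$ and $Q_*=1/((1+a)\alpha)$. By \eqref{final}, $\Sigma=Q+O(1)$, and $Q$ is of order $1/\alpha$ when $\alpha_0$ is small. For $i\in\cA$, the bound \eqref{top}, its mirror image and \eqref{r} give $|x_i^+|=g|x_i|+O(1)$. Hence
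\[
Q^+=g^2Q+O\big((\alpha M)^{-1/2}\big)=g^2Q+O(\alpha).
\]
Since $\kappa=1-a+O(\alpha)$ and $\tau=(1-a^2)Q+O(1)$, we have $g-1=h\alpha(1-a^2)(Q_*-Q+O(1))/\tau$. Therefore
\[
Q^+-Q_*=(1-\omega)(Q-Q_*)+O(\alpha),\qquad \omega=(g+1)h\alpha(1-a^2)Q/\tau\in[c\alpha,C\alpha].
\]
For small $\alpha_0$ this gives $\limsup_k|Q_k-Q_*|\le C$, which completes (i).

\smallskip\noindent\emph{Step 6: the other particles merge.} By \eqref{final}, at least half of the indices satisfy $|z_j(x)|\le|x|+C$. So \eqref{entropy} gives $\zeta(x)\le|x|+C\sqrt\tau$. Now $\tau\ge cS$, and $S$ is as large as we wish. Hence there is a constant $c_2>0$ such that $\zeta(x)/\tau\le\ell$ for $|x|\le c_2S$, and we may assume $c_2S\ge2R$.

By \eqref{inward}, a particle with $R\le|x|\le c_2S$ moves at least $2h\ell$ closer to the origin. A particle with $|x|<R$ lands in $J=[-2R,2R]$. Thus every particle in $[-c_2S,c_2S]$ enters $J$ and stays there. By \eqref{final}, this covers all but at most $2+CMe^{-cS}$ particles.

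On $J$ we have $\mathcal V\le4\zeta^2/\tau^2\le C/S$. For large $S$, \eqref{dv} then gives $-3\le v'\le-\frac14\min_JU''<0$. So the maps $x\mapsto x+hv(x)$ are contractions of $J$, with a ratio independent of $k$. This proves (iii).
\end{proof}

Part (iv) shows that the variance inflates early. Fix any level $s$, and let $\alpha$ be small and $M$ large in terms of $s$. Then $\Sigma_k>s$ at most of the first $n$ steps, for every $n\ge C_s\log M$. We do not estimate the time after which (i) and (ii) hold.

\begin{remark}\label{rem}
One might try to let the shrinkage depend on $M$ and on the particles. The Gaussian unbiasedness in \cite{HOL} rests on its equation (30), which for a general factor reads
\[
a^2\Sigma+H=\Sigma-T^2/\Sigma .
\]
Let $d=1$ and $\alpha=0$, and let any rule choose $a\in[0,1]$ and $H\ge0$ subject to this identity at every step. Then $\Sigma\ge T$, and
\[
\frac\kappa\tau\ge\frac{1-a^2}{2(H+2T)}=\frac{H+T^2/\Sigma}{2\Sigma(H+2T)}\ge\frac T{4\Sigma^2}.
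\]
The bounds \eqref{diam} remain valid. If $\Delta_0\ge16Ls^2/T$, the diameter grows by a factor of at least $1+hT/(8s^2)$ per step while $\Sigma_k\le s$. So for every fixed $s$ and such a start, the variance exceeds $s$ within $O(\log M)$ steps.
\end{remark}

We close this section by comparing Theorem \ref{main} with the available guarantees.
\begin{itemize}
\item The analysis in \cite{HOL} sends $M\to\infty$ first and stays within the Gaussian family, where no particle is isolated. Theorem \ref{main} does not contradict it. It shows that, even for smooth strongly log-concave targets, no choice of $h\le T\le1/4$ gives a long-time guarantee of accuracy for large $M$.
\item The conditional bound of \cite{HOL2} concerns the uncorrected density iteration, and its error tends to zero with $h=T$. For the corrected particle scheme, the leading term $1/((1+a)\alpha)$ depends on neither $h$ nor $T$.
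\end{itemize}

\section{Examples}\label{sec5}

In the examples $a=1/\sqrt2$ and $0<h\le T\le1/4$. The initial data are as in Theorem \ref{main}, and the conclusions hold with probability tending to one as $M\to\infty$.

\smallskip\noindent\textbf{Example 1:} Let $V(x)=\log\cosh x$, so that $\alpha=0$ and the target has variance $\pi^2/4$. Even when started from exact samples, the algorithm merges at least $M-2$ particles, and the sample variance eventually stays between $cM$ and $CM$. In particular, the Kolmogorov distance between the empirical law and the target has lower limit at least $\frac12-\frac1M$ as $k\to\infty$.

\smallskip\noindent\textbf{Example 2:} Consider logistic regression with one coefficient and prior $\cN(0,1/\alpha)$. Here $U(x)=\sum_i\log(1+e^{-u_ix})$, where $u_i$ is the $i$-th covariate multiplied by its label $\pm1$. Assume that both signs occur among the $u_i$, and scale $x$ so that $\sum_iu_i^2\le4$. Then \eqref{A} holds, and the posterior variance stays bounded as $\alpha\to0$. For every sufficiently wide prior, however, the long-time variance returned by TT-BRWP is
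\[
(2-\sqrt2)\times(\text{prior variance})+O(1).
\]
The data affect only the bounded term and the required width of the prior.

\smallskip\noindent\textbf{Example 3:} Let $U(x)=\varrho^2\log\cosh(x/\varrho)$, which satisfies \eqref{A}. Taking $\varrho$ large and then $\alpha>0$ small gives an analytic, strongly log-concave target. It is as close to $\cN(0,1)$ as we wish, both in total variation and in variance. Yet the long-time sample variance is as large as we wish, and a fraction of the particles arbitrarily close to one merges.

\section{Conclusion}

The correction that makes TT-BRWP exact on Gaussians also makes each isolated particle repel itself. For the one-dimensional targets of Theorem \ref{main}, this inflates the variance permanently and collapses almost the whole sample. The effect is present with exact integrals, and with a flat prior it grows with the number of particles.

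Our results do not model the truncation to a bounded mesh used in the experiments of \cite{HOL}. In dimensions above one we prove only instability of the covariance, and we expect a condensed state with a number of outliers comparable to $d$. We also do not know whether the condition number $1+1/\sqrt2$ in Corollary \ref{cor} is the exact threshold.

\begin{thebibliography}{99}

\bibitem{AIBK} J.~Amezcua, K.~Ide, C.~H. Bishop, and E.~Kalnay, \emph{Ensemble clustering in deterministic ensemble Kalman filters}, Tellus A, 64 (2012).

\bibitem{Ba} J.~Ba, M.~A. Erdogdu, M.~Ghassemi, S.~Sun, T.~Suzuki, D.~Wu, and T.~Zhang, \emph{Understanding the variance collapse of SVGD in high dimensions}, ICLR, 2022.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal., 22 (1976).

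\bibitem{CP} J.~Carr and O.~Penrose, \emph{Asymptotic behaviour of solutions to a simplified Lifshitz--Slyozov equation}, Physica D, 124 (1998).

\bibitem{HOL} F.~Han, S.~Osher, and W.~Li, \emph{Tensor train based sampling algorithms for approximating regularized Wasserstein proximal operators}, arXiv:2401.13125.

\bibitem{HOL2} F.~Han, S.~Osher, and W.~Li, \emph{Convergence of noise-free sampling algorithms with regularized Wasserstein proximals}, arXiv:2409.01567.

\bibitem{JZ} W.~Jiang and C.-H. Zhang, \emph{General maximum likelihood empirical Bayes estimation of normal means}, Ann. Statist., 37 (2009).

\bibitem{MIED} L.~Li, Q.~Liu, A.~Korba, M.~Yurochkin, and J.~Solomon, \emph{Sampling with mollified interaction energy descent}, arXiv:2210.13400.

\bibitem{LLO} W.~Li, S.~Liu, and S.~Osher, \emph{A kernel formula for regularized Wasserstein proximal operators}, Res. Math. Sci., 10 (2023).

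\bibitem{LW} J.~Liu and M.~West, \emph{Combined parameter and state estimation in simulation-based filtering}, in Sequential Monte Carlo Methods in Practice, Springer, 2001.

\bibitem{RW} S.~Reich and S.~Weissmann, \emph{Fokker--Planck particle systems for Bayesian inference: computational approaches}, arXiv:1911.10832.

\bibitem{TOL} H.~Y. Tan, S.~Osher, and W.~Li, \emph{Noise-free sampling algorithms via regularized Wasserstein proximals}, arXiv:2308.14945.

\bibitem{TOL2} H.~Y. Tan, S.~Osher, and W.~Li, \emph{Preconditioned regularized Wasserstein proximal sampling}, arXiv:2509.01685.

\bibitem{TOL3} H.~Y. Tan, S.~Osher, and W.~Li, \emph{Accelerated regularized Wasserstein proximal sampling algorithms}, arXiv:2601.09848.

\end{thebibliography}

\end{document}
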